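# Blossom Preconditioning: Planar Ising Inference in Almost Quadratic Time at Every Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

Ground states and partition functions of planar Ising models are computed on the same expanded dual graph, the former by blossom shrinking and the latter by factoring a Kasteleyn matrix. In frustrated models this factorization demands ever more digits as the temperature falls. We show that the ground state algorithm supplies a preconditioner which removes this dependence. For $n$ nodes and arbitrary couplings written with $b$ bits, a randomized algorithm computes the log partition function and all edge marginals to within $\varepsilon$ in $n^{2+o(1)}\tilde O(b+\log(1/\varepsilon))$ bit operations. The best previous bound we know is $\tilde O(n^{1+\omega/2})$ for bounded couplings, where $\omega$ is the matrix multiplication exponent, and it grows linearly with their magnitude. We also show that after a negligible perturbation, the Kasteleyn matrix of every planar Ising model can be transformed into a sparse matrix whose condition number is polynomial in $n/\varepsilon$, whatever the couplings.

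## 1. Introduction

An Ising model on a simple connected planar graph $G$ with $n\ge3$ nodes has energy and partition function

$$E(\boldsymbol y):=\sum_{(i,j)}[y_i\ne y_j]\,E_{ij},\qquad Z:=\sum_{\boldsymbol y\in\{0,1\}^n:\;y_1=0}e^{-E(\boldsymbol y)}. \tag{1}$$

The disagreement costs $E_{ij}$ may have either sign, and they absorb the inverse temperature. The *marginal* of an edge is the probability that its ends disagree.

Schraudolph and Kamenetsky (2008) give two algorithms for such models, both on an *expanded dual* of $G$. Maximum-weight perfect matching yields a ground state, and a pivoted factorization of the skew-symmetric Kasteleyn matrix $K$ yields $Z$ and the marginals. The first handles large costs with ease. The second works with the numbers $e^{E_{ij}}$ and is exposed to cancellation. We ask whether the blossoms found by the first can be used to precondition the second.

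### 1.1 The Cost of Precision

The difficulty appears with three nodes. Give each edge of a triangle the cost $-\beta$, and put $x:=e^{-\beta}$. A Kasteleyn matrix for this model is

$$K=\begin{bmatrix}J&xI\\-xI&-J\end{bmatrix},\qquad J=\begin{bmatrix}0&1&-1\\-1&0&1\\1&-1&0\end{bmatrix}. \tag{2}$$

Since $K(\mathbf 1,\mathbf 0)=-x(\mathbf 0,\mathbf 1)$ and $K(\mathbf 0,\mathbf 1)=x(\mathbf 1,\mathbf 0)$, every row of the entrywise absolute value $|K^{-1}|$ sums to at least $e^\beta$. The spectral radius of $|K||K^{-1}|$ is therefore at least $2e^\beta$. This radius is a lower bound on the $\infty$-norm condition number under all row and column scalings (Bauer, 1963). In particular, scaling by bipartite matching duals (Olschowka and Neumaier, 1996) cannot make $K$ well conditioned.

The effect is familiar in practice. Thomas and Middleton (2013) use a precision that grows roughly linearly with inverse temperature, and Liu et al. (2026) report exponentially diverging condition numbers in frustrated models. Exact arithmetic (Galluccio et al., 2000) avoids rounding, and its fastest form takes $\tilde O(n^{1+\omega/2})$ bit operations for weights of bounded length (Yuster, 2008; see Bazzi, 2026; Curticapean and Wang, 2026). Costs of magnitude $\beta$ multiply this bound by $\beta$, which is exponential in their bit length. Truncating dual variables in the manner of Straszak and Vishnoi (2019) caps $\beta$ at a polynomial in $n$, but that polynomial then multiplies the running time.

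### 1.2 Inference at Every Temperature

We write $\tilde O(t)$ for $t(\log t)^{O(1)}$, and $\log$ for the binary logarithm.

**Theorem 1** *There is a randomized algorithm which, given a planar Ising model with $b$-bit fixed-point costs and $\varepsilon\in(0,\frac12)$, uses*

$$n^{2+o(1)}\,\tilde O\big(b+\log(1/\varepsilon)\big)$$

*bit operations and with probability at least $1-\varepsilon$ returns $\ln Z$ and all edge marginals, each to within $\varepsilon$.*

The costs may thus be exponentially large. Even for bounded costs the exponent is below $1+\omega/2$ unless $\omega=2$, although we use no fast matrix multiplication.

Example (2) suggests the method. A blossom has odd size, so its skew-symmetric block of $K$ has a null vector. Combining the rows of $K$ with this vector cancels all the heavy edges inside the blossom, and we can simply omit them instead of subtracting them. What remains is a sparse matrix with small entries and a determinant of at least $2^{-\tilde O(n\log(1/\varepsilon))}$. Few of its singular values can be tiny, so high precision is needed in only a few directions.

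Section 2 prepares the graph and its weights, and Section 3 constructs the preconditioner. Section 4 shows how to factor the resulting matrix. Section 5 derives a second matrix of polynomial condition number and completes the proof of Theorem 1. Section 6 discusses consequences and open problems.

## 2. An Odd Expanded Dual

We write $K[S,S']$ for a submatrix and $K[S]$ for $K[S,S]$. Unmarked norms are Euclidean or spectral. Recall that $\det K[S]=(\operatorname{Pf}K[S])^2$ for even $|S|$. For odd $|S|$, the numbers $\operatorname{Pf}K[S-u]$, $u\in S$, taken with alternating signs, form a null vector of $K[S]$. If this vector is nonzero, it spans the kernel.

### 2.1 Adding a Node

Complete $G$ to a simple plane triangulation with edges of zero cost. The expanded dual $X$ replaces each node of the cubic dual graph by a triangle. Dual edges keep their costs, $c_e:=E_e$, and triangle edges have $c_e:=0$.

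Perfect matchings of $X$ correspond bijectively to cuts of $G$, a dual edge being matched exactly when it is not cut (Schraudolph and Kamenetsky, 2008, Theorems 12 and 13). Hence

$$Z=e^{-\sum_eE_e}\sum_{M}\prod_{e\in M}e^{c_e}. \tag{3}$$

In linear time we can orient $X$ so that all perfect matchings enter the Pfaffian with the same sign (Kasteleyn, 1967).

Join a new node $r$ to two nodes of one triangle, by arbitrarily oriented edges of zero cost. The result $Y$ is planar and has maximum degree 4. Its node set $V$ has odd size $N=6n-11$, and it has at most $2N$ edges.

**Lemma 2** *$Y$ is factor-critical: $Y-v$ has a perfect matching for every node $v$.*

**Proof** For $v=r$, take all dual edges. Otherwise match $r$ to a neighbor $u\ne v$, and delete from the dual graph the at most two dual edges that end in $u$ or $v$. The dual graph stays connected, because $G$ has no cycle shorter than 3.

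An even number of triangles have an odd number of nodes in $X-u-v$. By connectivity, some set of the remaining dual edges has odd degree at exactly these triangles. Match those edges. Each triangle is left with zero or two unmatched nodes, which we match to each other. ∎

### 2.2 Perturbing the Weights

Let $Q$ be the least power of two with $Q\ge4N^2/\varepsilon$, and let $\theta:=Q^{-2}$. For each edge compute an integer $k_e$ and a multiple $\mu_e^0\in[1,2]$ of $\theta$ that is within $\theta$ of $e^{c_e}2^{-k_e}$. Replace the weight $e^{c_e}$ by $\mu_e2^{k_e}$, where

$$\mu_e:=\mu_e^0+2\theta j_e\in[1,3], \tag{4}$$

and the $j_e$ are independent and uniform on $\{0,\dots,Q-1\}$.

The logarithm of each weight changes by at most $4/Q\le\varepsilon/N^2$. All terms of (3) are positive, so $\ln Z$ and each marginal change by at most $\varepsilon/4$. From now on $Z$ and the marginals refer to the perturbed weights.

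The perturbation is our only use of randomness. It prevents accidental cancellation in Pfaffians whose terms have mixed signs. The argument is the usual one for componentwise condition numbers (*cf.* Cheung and Cucker, 2009). Write $\partial_e$ for $\partial/\partial\mu_e$.

**Lemma 3** *Let $\pi$ be a fixed real polynomial of degree at most one in each $\mu_e$.*

*(a) For each $e$, we have $\theta|\partial_e\pi|\le|\pi|$ except with probability at most $1/Q$.*

*(b) If $\pi$ is homogeneous of degree $d$ and has a coefficient of modulus $\alpha$, then $|\pi|\ge\alpha\theta^d$ except with probability at most $d/Q$.*

**Proof** Condition on all variables but $\mu_e$. If $\partial_e\pi\ne0$, then $\pi=(\mu_e-t)\,\partial_e\pi$ for a fixed $t$. At most one of the $Q$ values of $\mu_e$ is closer than $\theta$ to $t$, which proves (a). For (b), differentiate successively in the $d$ variables of the given monomial, applying (a) each time. The last derivative is $\pm\alpha$. ∎

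## 3. Preconditioning via Maximum-Weight Matching

Matching duals were used by Murota (1995) to find the degree of the determinant of a skew-symmetric polynomial matrix. Blackman and Poulter (1991) used the nearly null modes caused by frustration to study the zero-temperature limit. Those methods extract leading-order behavior, whereas we need the value of the determinant at a fixed temperature, together with sparsity.

### 3.1 Hierarchies

**Definition 4** *A* hierarchy *is a family of connected node sets of $Y$, pairwise nested or disjoint, that contains $V$ and all singletons. The* children *of a member are the maximal members properly contained in it.*

We use the heavy paths of Sleator and Tarjan (1983). Mark one largest child of every non-singleton member. Descending from a member through marked children leads to a single node, its *representative*. Let $B_v$ be the largest member represented by $v$, and let $\rho$ represent $V$. For $v\ne\rho$, let $P_v$ be the parent of $B_v$.

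The sets $B_v$ with $v\ne\rho$ are exactly the unmarked children, and

$$u\in B_v-v\quad\Longrightarrow\quad B_u\subseteq B_v-v,\quad P_u\subseteq B_v,\quad |B_u|\le\tfrac12|B_v|. \tag{5}$$

Indeed, $B_u$ and $B_v$ are nested because both contain $u$. Every member between $\{u\}$ and $B_u$ is represented by $u$, so $B_u\subsetneq B_v$. Every member between $\{v\}$ and $B_v$ is represented by $v$, so $v\notin B_u$. Finally, an unmarked child has at most half the size of its parent. By (5), each node lies in at most $1+\log N$ of the sets $B_v$.

### 3.2 The Blossom Hierarchy

We run the primal-dual blossom algorithm on $Y$ with the integer weights $k_e$.

**Theorem 5 (Edmonds, 1965)** *On a factor-critical graph, the algorithm yields node potentials $\eta_v$, a hierarchy, and a level $\ell(B)$ for each non-singleton member, with the following properties. Put $k'_{uv}:=k_{uv}+\eta_u+\eta_v$.*

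1. *If $B\subseteq B'$, then $\ell(B)\ge\ell(B')$.*
2. *If $B$ is the smallest member containing both ends of $e$, then $k'_e\le\ell(B)$.*
3. *The children of $B$ are odd in number, and are joined in a cycle by edges with $k'_e=\ell(B)$.*

These are the usual invariants: $-\eta_v$ is the dual variable of $v$, and $\ell(B)$ sums the dual variables of the blossoms containing $B$. The algorithm ends with $V$ itself as a blossom (*cf.* Gabow and Tarjan, 1991). If it stalled with $t\ge1$ inner nodes, deleting them would leave more than $t$ odd components, which factor-criticality forbids. The implementation of Galil et al. (1986) takes $O(N^2\log N)$ operations on numbers of $O(b+\log N)$ bits. Its output does not depend on the random $j_e$.

For a member $B$, let $\Lambda(B)$ be the sum of $\frac12(\operatorname{ch}(P)-1)\,\ell(P)$ over the non-singleton members $P\subseteq B$, where $\operatorname{ch}(P)$ counts children. Counting unmarked children gives

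$$2\Lambda(B_v)=\sum_{u\in B_v-v}\ell(P_u). \tag{6}$$

**Lemma 6** *For each member $B$ and each $u\in B$, the maximum $k'$-weight of a perfect matching of $B-u$ is $\Lambda(B)$.*

**Proof** Take alternate edges of the cycle of $B$ so as to cover all children but the one containing $u$. Each child now has exactly one node that is either $u$ or matched, and we recurse. The resulting matching $M_u$ has weight $\Lambda(B)$, and has $(|P|-1)/2$ edges inside every member $P\subseteq B$.

For any perfect matching $M$ of $B-u$, Property 2 gives

$$k'(M)\le\ell(B)|M|+\sum_{P\subsetneq B,\;|P|>1}\big(\ell(P)-\ell(\text{parent of }P)\big)\,\#\{e\in M:e\subseteq P\}.$$

The level differences are nonnegative, and each count is at most $(|P|-1)/2$. Equality holds throughout for $M_u$. ∎

Taking $B=V$ shows that the differences $\eta_u-\eta_v$ are integers. After a common shift, all potentials and levels are therefore integers. Let $K$ be the skew-symmetric matrix of the oriented graph $Y$ with $|K_e|=\mu_e2^{k'_e}$. Then (3) becomes

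$$\ln Z=\ln|\operatorname{Pf}K[V-r]|-\sum_eE_e-\ln2\sum_{v\ne r}\eta_v. \tag{7}$$

If a member $B$ has $2d+1$ nodes, then $B-u$ has at most $4^d$ perfect matchings. Lemma 6 thus gives the upper bound in

$$\theta^d\,2^{\Lambda(B)}\le|\operatorname{Pf}K[B-u]|\le12^d\,2^{\Lambda(B)}. \tag{8}$$

We require the lower bound for the pairs $(B,u)=(B_v,v)$ and $(V,v)$, for all $v$. We also require

$$\theta\,|\partial_e\operatorname{Pf}K[V-v]|\le|\operatorname{Pf}K[V-v]|\qquad\text{for all }v,e. \tag{9}$$

By Lemmas 3 and 6, these requirements all hold except with probability at most $3N^2/Q\le\varepsilon$. We assume them henceforth.

### 3.3 The Flux Matrix

Put $\Theta:=\theta^{-2}$. Let $\nu_v$ be the null vector of $K[B_v]$ with $\nu_v(v)=1$, extended by zero to $V$. By (8) it exists, and its entries have modulus at most $\Theta^{(|B_v|-1)/2}$.

**Definition 7** *The* flux matrix *$A$ has columns indexed by $V$ and, for each $v\ne\rho$, the row*

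$$A_{v,\cdot}:=2^{-\ell(P_v)}\,\Theta^{-|B_v|}\;\nu_v^\top K. \tag{10}$$

This row vanishes identically on $B_v$. Its other entries involve only edges that leave $B_v$. We compute only those entries, so an error in $\nu_v$ is never multiplied by the weight of an edge inside $B_v$.

**Theorem 8** *Let $L:=\lceil N(1+\log N)\log\Theta\rceil$. Then $\|A\|\le\frac12$, and for every $v$*

$$|\det A[B_v-v]|=\frac{(\operatorname{Pf}K[B_v-v])^2}{2^{2\Lambda(B_v)}\prod_{u\in B_v-v}\Theta^{|B_u|}}\;\ge\;2^{-L}. \tag{11}$$

*Moreover, the restriction of $\nu_v$ to $B_v-v$ is the solution $x$ of*

$$A[B_v-v]\,x=-A[B_v-v,\,v]. \tag{12}$$

**Proof** If $e$ leaves $B_v$, the smallest member containing $e$ contains $P_v$. Hence $|K_e|\le3\cdot2^{\ell(P_v)}$. There are at most $4|B_v|$ such edges, so the absolute values in row $v$ sum to at most $12N/\Theta\le1/(2N)$. This bounds the norm.

By (5), $A[B_v-v,B_v]=T\,K[B_v-v,B_v]$, where row $u$ of the square matrix $T$ is $2^{-\ell(P_u)}\Theta^{-|B_u|}\nu_u^\top$. Multiplying by $\nu_v$ gives (12).

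Ordering the nodes $u$ by $|B_u|$ makes $T$ triangular, so (6) gives the identity in (11). The inequality follows from (8) and $\sum_{u\in B_v-v}|B_u|\le|B_v|\log N$. ∎

Note that $L$ does not depend on the costs.

## 4. Factoring Matrices with Few Small Singular Values

**Definition 9** *Take a planar graph with $m$ nodes and maximum degree at most 4. A square matrix indexed by some of its nodes is* local *if each row $v$ is supported in a given connected node set $D_v$, and each node lies in $O(\log m)$ of these sets.*

The matrix $A[B_v-v]$ is local on the subgraph induced by $B_v$: let $D_u$ consist of $B_u$ and its neighbors there. In this section $A$ denotes any local matrix with $\|A\|\le1$, and $H:=AA^\top$. Both have $\tilde O(m)$ nonzero entries.

We use the backward stability of Cholesky elimination (Higham, 2002, Chapter 10). Each rounding error in a Schur complement can be charged to the same entry of the input. In particular, suppose $2^{-q}I\preceq M\preceq I$, with $M$ of order at most $m$ and $q\ge\log m$. Then $O(q)$ bits suffice to obtain $\ln\det M$, and $M^{-1}f$ for $\|f\|\le1$, to within any fixed power of $2^{-q}$.

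### 4.1 Nested Dissection

The following adapts the analysis of Lipton et al. (1979).

**Lemma 10** *The indices of $H$ can be grouped into blocks of size $O(\sqrt m\log m)$, arranged in a tree of height $O(\log m)$, so that $H_{uv}=0$ unless $u$ and $v$ lie in the same block or one's block is an ancestor of the other's. Eliminating any principal submatrix from the leaves upward takes $\tilde O(m^{3/2})$ arithmetic operations and gives a factor with $\tilde O(m)$ nonzero entries.*

**Proof** Starting from the whole graph, split each region $R$ into a separator $S_R$ of size $O(\sqrt{|R|})$ and two nonadjacent regions of size at most $2|R|/3$ (Lipton and Tarjan, 1979). Put $v$ in the block of the highest region $R$ whose separator meets $D_v$. Since $D_v$ is connected, $D_v\subseteq R$. This proves the first assertion.

Let $\partial R$ be the set of outside neighbors of $R$. It lies in the separators above $R$, so $|\partial R|=O(\sqrt m)$. When the block of $R$ is eliminated, it interacts only with remaining indices $v$ whose sets $D_v$ meet $R$. By connectivity these sets meet $S_R\cup\partial R$. Each pivot in the block thus has $O((|S_R|+|\partial R|)\log m)$ neighbors.

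Regions with sizes in $[s,3s/2)$ are disjoint. Summing over such classes, the separators of all regions of size at least $s$ contain $O(m/\sqrt s)$ nodes. Each of these nodes borders at most four regions of one class. Hence $\sum_R|S_R|(|S_R|+|\partial R|)=O(m)$ in each class, and the factor has $\tilde O(m)$ nonzero entries. Each accounts for $\tilde O(\sqrt m)$ operations. ∎

### 4.2 Deferring Small Pivots

---

**Algorithm 1** Elimination with Threshold $2^{-\Delta}$

**Input:** positive definite $M$, with a tree of blocks as in Lemma 10

For each block, children before parents:

1. While the largest remaining diagonal entry in the block is at least $2^{-\Delta}$, eliminate its index.
2. *Defer* the rest of the block, deleting those rows and columns.

**Output:** eliminated set $U$, Cholesky factor of $M[U]$, deferred set $W$

---

**Lemma 11** *Let $0\prec M\preceq I$ have order at most $m$, and let $\det M\ge2^{-2L}$, where $L,\Delta\ge2$. Suppose the tree has $h$ levels and blocks of size at most $s$. Then*

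$$|W|=O(L/\Delta),\qquad M[U]\succeq2^{-O(h(\Delta+s))}I. \tag{13}$$

*These bounds can be achieved with $O(h(\Delta+s)+\log m)$ bits of precision in the input and the arithmetic.*

**Proof** First assume exact arithmetic. Order all indices by the time at which they are eliminated or deferred, and consider a full elimination in this order. Its pivots are at most 1, and their product is $\det M$. The pivot of a deferred index is below $2^{-\Delta}$, since eliminating additional indices can only lower it. Hence $|W|\le2L/\Delta$.

Write $M[U]=C^\top C$ with $C$ upper triangular, and let $C_0$ be the block diagonal part of $C$. We pivot on largest diagonal entries, so multipliers within a block have modulus at most 1. This gives $\|C_0^{-1}\|\le2^{s+\Delta/2}$. The remainder $C_1:=C-C_0$ has norm at most 2 and links each block only to its ancestors, so $(C_0^{-1}C_1)^h=0$. Expanding the inverse gives $\|C^{-1}\|\le2^{O(h(\Delta+s))}$.

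For finite precision, let $t$ be at least a large multiple of $h(\Delta+s)+\log m$. Run the algorithm on $M+2^{-t}I$ with $2t$ fractional bits. The computed factor is exact for a matrix between $M$ and $M+2^{1-t}I$, and the comparisons err by at most $2^{-t}$. The argument above applies to that matrix with multipliers at most 2, which changes only the constants. The same bounds follow for $M$, since $2^{1-t}$ is negligible against the eigenvalue bound. ∎

### 4.3 Trading Dimension for Precision

We now revisit the deferred indices with ever smaller thresholds. The precision rises as their number falls, much as in integer determinant algorithms that exploit the scarcity of large invariant factors (Eberly et al., 2000).

**Theorem 12** *Let $A$ be local, with $\|A\|\le1$, $|\det A|\ge2^{-L}$ and $O(p)$-bit entries, where $p\ge L\ge2m$. Let $\|f\|\le1$. Then $\ln|\det A|$ can be computed to within $2^{-L/m}$, and $A^{-1}f$ to within $2^{-p}$, in $2^{O(\sqrt{\log m})}\,m\,\tilde O(p)$ bit operations.*

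**Proof** For a large constant $\kappa$, put

$$\gamma:=4\cdot2^{\sqrt{\log m}},\qquad\Delta_j:=\gamma^jL/\sqrt m,\qquad q_j:=\kappa\,\Delta_j\log^2m.$$

*Stages.* Stage 0 applies Algorithm 1 to $H$ with $\Delta=\Delta_0$, giving $U_0$ and $W_0$. Stage $j+1$ forms the Schur complement $\Sigma_j$ of $H[U_j]$ in $H$, which is indexed by $W_j$. It applies Algorithm 1 to $\Sigma_j$ as a single block, with $\Delta=\Delta_{j+1}$. The newly eliminated indices join $U_j$ to form $U_{j+1}$, and the others form $W_{j+1}$. We claim that

$$|W_j|=O(L/\Delta_j),\qquad H[U_j]\succeq2^{-q_j}I. \tag{14}$$

For $j=0$ this follows from Lemmas 10 and 11, because $\Delta_0\ge\sqrt m$. In particular $|W_j|=O(\sqrt m)$ for all $j$. Next, $0\prec\Sigma_j\preceq I$ and $\det\Sigma_j\ge\det H\ge2^{-2L}$, so Lemma 11 applies again. The block inverse formula gives

$$\|H[U_{j+1}]^{-1}\|\le2^{q_j}+(1+2^{2q_j})\,2^{O(\Delta_{j+1})}\le2^{q_{j+1}},$$

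which proves (14). After $O(\sqrt{\log m})$ stages $W_j$ is empty, and all $q_j$ used are $\tilde O(\gamma L)$.

*Solves.* A *basic solve* at stage $j$ takes $f$ with $\|f\|\le1$ and returns $x$ with $\|f-H[U_j]x\|\le2^{-q_j}$. Let $\tau_j$ be its cost. Lemma 10 gives $\tau_0=\tilde O(mq_0)$.

Two solves with residual $2^{-t}$ combine into one with residual $2^{-(2t-2)}$. Compute the first residual to within $2^{-2t}$, multiply it by $2^{t-1}$, solve again, and add the rescaled correction. For $t\ge q_j$ the additional work is a sparse product with $O(t)$ bits. By recursion, a residual of $2^{-t}$ costs

$$O(t/q_j)\,\tau_j+\tilde O(mt). \tag{15}$$

A basic solve at stage $j+1$ is done by block elimination. It needs two solves at stage $j$, two sparse products, and one solve with a stored dense factor of order $O(\sqrt m)$. All matrices and inverses involved have norm at most $2^{q_{j+1}}$, so $O(q_{j+1})$ bits suffice. By (15),

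$$\tau_{j+1}\le O(\gamma)\,\tau_j+\tilde O(mq_{j+1}),\qquad\text{so}\qquad\tau_j\le2^{O(j)}\,\tilde O(mq_j).$$

*Total cost.* Stage 0 costs $\tilde O(m^{3/2}q_0)=\tilde O(mL)$. Forming $\Sigma_j$ to $O(q_{j+1})$ bits takes $|W_j|$ solves, and eliminating it takes $O(m|W_j|)$ operations at that precision. Since

$$|W_j|\,q_{j+1}=\tilde O(\gamma L),$$

both cost at most $2^{O(j)}\tilde O(\gamma mL)$.

The product of all pivots gives $\det H=(\det A)^2$, with relative error at most $2^{-q_0}$ per stage. Finally, use (15) to solve $Hx=f$ with residual at most $2^{-p-L}$. Then $A^\top x-A^{-1}f=A^{-1}(Hx-f)$ has norm at most $2^{-p}$. ∎

## 5. From the Null Vector to Inference

### 5.1 Log Partition Function

We compute the vectors $\nu_v$ in order of increasing $|B_v|$, each to within $2^{-p_v}$, where

$$p_v:=4L\,\big(1+\log(N/|B_v|)\big).$$

Singletons need no work. For $u\in B_v-v$, (5) gives $p_u\ge p_v+4L$. We evaluate (10) on the edges leaving $B_u$, subtracting the integer exponents first and dropping negligible terms. This gives both sides of (12) to within $2^{-p_v-4L}$ in norm.

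By Theorem 8 the inverse of $A[B_v-v]$ has norm at most $2^L$. The errors therefore move the solution by at most $2^{2-p_v-2L}$, and change the determinant by a factor $1\pm2^{-L}$. Theorem 12, with $L+1$ in place of $L$, now delivers $\nu_v$ to the required accuracy. Since $\sum_v|B_v|=O(N\log N)$, the total cost is $N^{1+o(1)}\tilde O(L+b)$.

The last vector computed is the null vector $\varphi:=\nu_\rho$ of $K$. By (8) its entries have moduli between $2^{-L}$ and $2^L$, so each is known with relative error at most $2^{-3L}$. The last call also gives $\ln|\det A[V-\rho]|$. We obtain $\ln Z$ from (7), (11) and

$$|\operatorname{Pf}K[V-r]|=|\varphi_r|\,|\operatorname{Pf}K[V-\rho]|. \tag{16}$$

### 5.2 A Well-Conditioned Matrix

Repeating this computation for each marginal would be too slow. Instead we use $\varphi$ to build a better preconditioner. Define

$$F_{uv}:=\varphi_uK_{uv}\varphi_v.$$

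The kernel of $F$ consists of the constant vectors, so $F$ is a circulation on $Y$.

Choose numbers $w_e$ with $|F_e|\le w_e\le2|F_e|$, and grow a maximum-weight spanning tree by Kruskal's algorithm. The components that appear form a hierarchy, and from now on $B_v$, $P_v$ and $\rho$ refer to this hierarchy. Let $w(P)$ be the weight of the edge that creates $P$. It does not increase toward the root, and every edge leaving a child of $P$ has weight at most $w(P)$.

This is a positive-temperature analog of the construction of Cygan et al. (2015), who recover blossoms by thresholding edge weights shifted by optimal near-perfect matchings. Spanning tree bases were used by Vavasis (1994) to stabilize resistor network equations. Near-perfect matching sums also serve as weights in Markov chain counting (Jerrum et al., 2004). As we recall it, the extension to general graphs (OpenAI, 2026) combines such scalings with bottleneck capacities.

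**Definition 13** *The* tree flux matrix *$\hat A$, indexed by $V-\rho$, has rows $\mathbf 1_{B_v}^\top F/w(P_v)$, with column $\rho$ omitted.*

Because $F$ is a circulation, every vector $g$ with $g_\rho=0$ satisfies

$$(\hat Ag)_v=\frac1{w(P_v)}\sum_{u\in B_v,\;x\notin B_v}F_{ux}\,(g_u+g_x). \tag{17}$$

**Theorem 14** *The matrix $\hat A$ is local, and for all costs*

$$\|\hat A\|_\infty\le4N,\qquad\|\hat A^{-1}\|_\infty\le12N^3/\theta.$$

*Its $\infty$-norm condition number is thus $O(n^8/\varepsilon^2)$. Its determinant is $(\operatorname{Pf}K[V-\rho])^2\prod_{v\ne\rho}\varphi_v^2/w(P_v)$.*

**Proof** Locality and the first bound follow from (17). The determinant follows by triangularity, as in Theorem 8.

Let $\pi_x:=\pm\operatorname{Pf}K[V-x]$ be the Pfaffian null vector of $K$, which is proportional to $\varphi$. For an edge $e=st$ put

$$\psi^e_x:=\mu_e\,\partial_e\pi_x/\pi_x .$$

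By (9), $\|\psi^e\|_\infty\le3/\theta$. Apply $\mu_e\partial_e$ to the polynomial identity $K\pi=0$, and multiply row $x$ by $\pi_x$. With $\delta_s$ denoting a unit vector, this yields

$$F\psi^e=-F_{st}(\delta_s-\delta_t). \tag{18}$$

Now let $g_\rho=0$ and $\|\hat Ag\|_\infty\le1$. Put $z:=Fg$, and write $z(S)$ for its sum over $S$. We have $z(V)=0$, and $|z(S)|\le w(P)$ whenever $S$ is the unmarked child of $P$. The sum over the marked child is $z(P)-z(S)$. Induction from the root therefore gives $|z(S)|\le Nw(P)$ for both children $S$ of every $P$.

Removing a tree edge $e$ splits the tree into two sides. Each side is a union of at most $N$ components present just before $e$ was added. Their parents are created by $e$ or by later edges, so the sum of $z$ over a side has modulus at most $N^2w_e\le2N^2|F_e|$. Routing $z$ along the tree gives

$$z=\sum_{\text{tree edges }e=st}\alpha_eF_{st}(\delta_s-\delta_t),\qquad|\alpha_e|\le2N^2.$$

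By (18), $g+\sum_e\alpha_e\psi^e$ lies in the kernel of $F$ and is constant. Since $g_\rho=0$, we conclude that $\|g\|_\infty\le2\cdot N\cdot2N^2\cdot3/\theta$. ∎

### 5.3 Edge Marginals

The polynomial $\pm\pi_r$ is the weighted sum of the perfect matchings of $X$. A dual edge $e=st$ is therefore matched with probability $\psi^e_r$. Also $\psi^e_s=0$, because $\pi_s$ does not involve $e$. By (18), the vector $g:=\psi^e-\psi^e_\rho\mathbf 1$ solves

$$(\hat Ag)_v=-\frac{F_{st}}{w(P_v)}\big([s\in B_v]-[t\in B_v]\big),\qquad g_\rho=0, \tag{19}$$

and the marginal of $e$ is $1-g_r+g_s$.

The right-hand sides have entries of modulus at most 1. By (17) and Theorem 14, $O(\log(N/\varepsilon))$ significant bits of each $\varphi_v$ suffice to set up these systems, and arithmetic of that precision suffices to solve them. We scale $\hat A$ to norm at most 1 and factor $\hat A\hat A^\top$ once by Lemma 10. Each marginal then costs $\tilde O(N\log(1/\varepsilon))$ bit operations.

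---

**Algorithm 2** Blossom-Preconditioned Inference

**Input:** planar Ising model, tolerance $\varepsilon$

1. Construct $Y$, and draw the weights (4).
2. Run the blossom algorithm on the exponents $k_e$.
3. Solve (12) for all $v$, smallest sets first, by Theorem 12.
4. Evaluate $\ln Z$ by (7), (11) and (16).
5. Construct and factor $\hat A$, and solve (19) for each edge of $G$.

**Output:** $\ln Z$ and all edge marginals

---

**Proof of Theorem 1** Step 1 costs $\tilde O(N(b+\log(1/\varepsilon)))$, and Step 2 costs $\tilde O(N^2b)$. Since $L=O(N\log N\log(N/\varepsilon))$, Steps 3 and 4 fit the stated bound by Section 5.1. Step 5 costs $\tilde O(N^2\log(1/\varepsilon)+Nb)$.

The perturbation contributes an error of at most $\varepsilon/4$, and the numerical errors are smaller still. The requirements (8) and (9) fail with probability at most $\varepsilon$. To cover that case, we stop the algorithm if it exceeds its time bound. ∎

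## 6. Discussion and Outlook

The blossoms that certify a ground state also locate the cancellations in the Kasteleyn matrix that worsen with cooling. Once these are removed, the costs affect the running time only through their bit length.

Hard constraints are consequently cheap, and the theorem extends to all planar dimer models. Given log-weights $c_e$ and one perfect matching $M_0$, the subgraphs with all degrees odd are the sets $M_0\triangle C$, for cuts $C$ of the dual. Give the dual edges costs $\Gamma-c_e$, negated on $M_0$, where $\Gamma\ge\sum_e(1+|c_e|)+\ln(1/\varepsilon)$. Perfect matchings are the odd subgraphs with fewest edges, so they carry all but an $\varepsilon$ fraction of the weight in this Ising model.

Our results are asymptotic, and we have not implemented the algorithm. Step 3 still uses numbers of $\tilde O(n\log(1/\varepsilon))$ bits. Given $\varphi$ to logarithmic precision, Theorem 14 reduces the determinant to $\tilde O(n^{3/2})$ operations on short numbers. Can $\varphi$ itself be found that quickly? The arithmetic lower bound of Curticapean and Wang (2026) leaves room for this.

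On surfaces of higher genus, the Ising partition function is a signed sum of Pfaffians and can be far smaller than its terms. Our method controls cancellation within one Pfaffian, and does not address cancellation between them.

## References

F. L. Bauer. Optimally scaled matrices. *Numerische Mathematik*, 5, 1963.

L. Bazzi. Improved decoding algorithms for surface codes under independent bit-flip and phase-flip errors. arXiv:2601.00972, 2026.

J. A. Blackman and J. Poulter. Gauge-invariant method for the ±J spin-glass model. *Physical Review B*, 44, 1991.

D. Cheung and F. Cucker. Componentwise condition numbers of random sparse matrices. *SIAM J. Matrix Analysis and Applications*, 31, 2009.

R. Curticapean and J. Wang. Planar perfect matching counting is as hard as determinants. arXiv:2606.03975, 2026.

M. Cygan, H. N. Gabow, and P. Sankowski. Algorithmic applications of Baur-Strassen's theorem: Shortest cycles, diameter, and matchings. *J. ACM*, 62, 2015.

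W. Eberly, M. Giesbrecht, and G. Villard. On computing the determinant and Smith form of an integer matrix. In *FOCS*, 2000.

J. Edmonds. Maximum matching and a polyhedron with 0,1-vertices. *J. Research of the National Bureau of Standards*, 69B, 1965.

H. N. Gabow and R. E. Tarjan. Faster scaling algorithms for general graph-matching problems. *J. ACM*, 38, 1991.

Z. Galil, S. Micali, and H. N. Gabow. An $O(EV\log V)$ algorithm for finding a maximal weighted matching in general graphs. *SIAM J. Computing*, 15, 1986.

A. Galluccio, M. Loebl, and J. Vondrák. New algorithm for the Ising problem: Partition function for finite lattice graphs. *Physical Review Letters*, 84, 2000.

N. J. Higham. *Accuracy and Stability of Numerical Algorithms*. SIAM, second edition, 2002.

M. Jerrum, A. Sinclair, and E. Vigoda. A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. *J. ACM*, 51, 2004.

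P. W. Kasteleyn. Graph theory and crystal physics. In *Graph Theory and Theoretical Physics*. Academic Press, 1967.

R. J. Lipton and R. E. Tarjan. A separator theorem for planar graphs. *SIAM J. Applied Mathematics*, 36, 1979.

R. J. Lipton, D. J. Rose, and R. E. Tarjan. Generalized nested dissection. *SIAM J. Numerical Analysis*, 16, 1979.

J. Liu, T. Chen, T. Che, L. Wang, Y. Deng, and P. Zhang. Exact autoregressive sampling of planar Ising spin glasses via the Kac–Ward theory. arXiv:2608.24382, 2026.

K. Murota. Computing the degree of determinants via combinatorial relaxation. *SIAM J. Computing*, 24, 1995.

M. Olschowka and A. Neumaier. A new pivoting strategy for Gaussian elimination. *Linear Algebra and its Applications*, 240, 1996.

OpenAI. A fully polynomial randomized approximation scheme for perfect matchings in general graphs. Preprint, github.com/openai/math, 2026.

N. N. Schraudolph and D. Kamenetsky. Efficient exact inference in planar Ising models. arXiv:0810.4401, 2008.

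D. D. Sleator and R. E. Tarjan. A data structure for dynamic trees. *J. Computer and System Sciences*, 26, 1983.

D. Straszak and N. K. Vishnoi. Maximum entropy distributions: Bit complexity and stability. In *COLT*, 2019. arXiv:1711.02036.

C. K. Thomas and A. A. Middleton. Numerically exact correlations and sampling in the two-dimensional Ising spin glass. *Physical Review E*, 87, 2013. arXiv:1301.1252.

S. A. Vavasis. Stable numerical algorithms for equilibrium systems. *SIAM J. Matrix Analysis and Applications*, 15, 1994.

R. Yuster. Matrix sparsification for rank and determinant computations via nested dissection. In *FOCS*, 2008.
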